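# A Short Proof of the Approximation Guarantee for the Risk-Adjusted Two-Stage Stochastic Facility Location Problem with Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract** Shao and Xu gave a 6-approximation algorithm for the *risk-adjusted two-stage stochastic facility location problem with penalties* (RSFLPP), with metric assignment costs, linear penalties and explicitly listed scenarios. We give a short, self-contained proof in the same model, with 5 in place of 6. Each opening vector of the LP relaxation is rounded on its own, and a single estimate bounds the cost of every client, whether it is served or penalized. We also verify the ratio 6 for the original algorithm.

**Keywords** Facility location · Approximation algorithm · LP-rounding · Risk aversion · Penalties

**Mathematics Subject Classification (2010)** 90C27 · 68W25

## 1 Introduction

The metric *facility location problem* (FLP) asks for a set of facilities that minimizes the opening cost plus the distances from the clients to their nearest open facilities. Shmoys et al. [10] obtain a constant ratio by combining the filtering of Lin and Vitter [6] with a greedy choice of disjoint neighborhoods. In the version *with penalties*, due to Charikar et al. [5], a client may be left unserved at a price.

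In the *two-stage stochastic facility location problem* (SFLP), facilities can be opened both before and after the set of clients is revealed. Ravi and Sinha [7] give an 8-approximation algorithm. Shmoys and Swamy [9] show that the first stage can be rounded from the fractional first-stage vector alone, using a demand-oblivious algorithm for the FLP. Swamy [12] builds on this to obtain the factor 5.52 in a risk-averse model. Byrka et al. [1] and Byrka and Srinivasan [3] bound the cost of each scenario within a factor 2.4957, in expectation over the random choices of the algorithm. Deterministic per-scenario bounds, which are the kind needed here, are discussed in [3, Sect. 3.6]. These results concern models without penalties.

So et al. [11] introduce the *risk-adjusted* SFLP and give an 8-approximation algorithm. Shao and Xu [8] add penalties and prove the ratio 6 for the resulting RSFLPP. They reject clients by one threshold and give each remaining client–scenario pair a radius by a second threshold. They then allocate pairs to stages while clustering them, and finally balance three separate bounds.

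We show that the clients need not be classified at all. In each stage we open a facility near every ball of fractional opening at least $1/5$, and every client then takes its cheapest option. The analysis starts from the amount $d$ that a client actually pays. The facilities at distance less than $d/3$ from it must have opening less than $1/5$ in each of the two stages, so the LP charges it at least $\frac35\cdot\frac d3=\frac d5$. The rounding needs no rejection threshold, no allocation of clients to stages and no coordination between stages. The proof uses neither duality nor an approximation algorithm for the FLP.

The greedy choice of disjoint balls is the Vitali-type argument of [10], and the sets it produces are analogous to the density nets of Chan et al. [4]. Rounding the first stage without looking at the scenarios follows [9]. Regarding a penalty as one more way of being served is also known; see, e.g., [2]. We do not claim that the constant 5 is new in the absence of penalties (cf. [3, Sects. 3.5–3.6]). Our contribution is to round all stages by the same procedure and to replace the classification of clients by the single estimate above.

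Section 2 states the problem and its relaxation, and Sect. 3 gives the algorithm. Section 4 proves the main theorem and then treats the algorithm of [8]. Section 5 contains some remarks.

## 2 Formulation

An instance consists of a set $F$ of facilities, a set $D$ of clients, a metric $c$ on $F\cup D$, a risk level $\alpha\in[0,1)$ and an explicit list of scenarios $D_1,\dots,D_N\subseteq D$. We call the first stage *stage* $0$, and the second stage of scenario $s$ *stage* $s$. Opening facility $i$ in stage $t$ costs $f_i^t\ge0$. In scenario $s$, each client $j\in D_s$ is either assigned to a facility $i$ opened in stage $0$ or $s$, at cost $c_{ij}$, or pays a penalty $p_j^s\ge0$.

Let $y_i^t$ indicate that $i$ is opened in stage $t$. Let $x_{ij}^{ts}$, for $t\in\{0,s\}$, indicate that $j\in D_s$ uses facility $i$ of stage $t$, and let $z_j^s$ indicate that it is penalized. The costs of a client and of a scenario are

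$$
L_j^s:=\sum_{i\in F}c_{ij}\bigl(x_{ij}^{0s}+x_{ij}^{ss}\bigr)+p_j^sz_j^s,
\qquad
Q_s:=\sum_{i\in F}f_i^sy_i^s+\sum_{j\in D_s}L_j^s .
$$

The RSFLPP is the following program with binary $x,y,z$:

$$
\begin{aligned}
\min\quad&\sum_{i\in F}f_i^0y_i^0+\beta+\frac1{N(1-\alpha)}\sum_{s=1}^N\max\{Q_s-\beta,0\}\\
\text{s.t.}\quad&\sum_{i\in F}\bigl(x_{ij}^{0s}+x_{ij}^{ss}\bigr)+z_j^s\ge1,&&\forall s,\ j\in D_s,\\
&x_{ij}^{ts}\le y_i^t,&&\forall s,\ j\in D_s,\ i\in F,\ t\in\{0,s\},\\
&x,y,z,\beta\ge0 .
\end{aligned}
\tag{2.1}
$$

In [8] the second-stage variables are optimized in an inner problem. The two forms are equivalent because the objective is nondecreasing in each $Q_s$.

Drop the binary constraints, and replace each maximum by a variable $u_s$ with $u_s\ge0$ and $u_s\ge Q_s-\beta$. This gives an LP relaxation of polynomial size. From now on, $(x,y,z,\beta)$ is an optimal solution of the relaxation, $C_{\rm LP}$ is its value, and $L_j^s$ and $Q_s$ are evaluated at it.

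## 3 Algorithm

For $B\subseteq F$, write $y^t(B):=\sum_{i\in B}y_i^t$. A *ball* is a set $B(j,r):=\{i\in F:c_{ij}\le r\}$ with a specified center $j\in D$ and radius $r\in\{c_{ij}:i\in F\}$. There are at most $|F||D|$ balls.

**Algorithm 3.1**

**Step 1** Solve the LP relaxation of (2.1), and set $\bar\beta:=5\beta$.

**Step 2** For each $t\in\{0,1,\dots,N\}$ separately, scan the balls $B$ with $y^t(B)\ge1/5$ in nondecreasing order of radius. Keep a ball if it is disjoint from all balls already kept for $t$. In each kept ball, open a facility of least cost $f_i^t$. Let $F_t$ be the set of these facilities.

**Step 3** In each scenario $s$, every client $j\in D_s$ takes its cheapest option and pays

$$
d_j^s:=\min\bigl(\{p_j^s\}\cup\{c_{ij}:i\in F_0\cup F_s\}\bigr).
$$

The algorithm is deterministic and runs in polynomial time. Together with $\bar\beta$, its choices form a feasible integral solution of (2.1).

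## 4 Analysis

Lemma 4.1 describes one stage and Lemma 4.2 bounds the cost of one client. The main theorem follows by summation.

**Lemma 4.1** *For every stage $t$:*

(i) $\sum_{i\in F_t}f_i^t\le5\sum_{i\in F}f_i^ty_i^t$;

(ii) *if a ball $B(j,r)$ has $y^t(B(j,r))\ge1/5$, then $F_t$ contains a facility within distance $3r$ of $j$.*

*Proof* (i) The cheapest facility $i^*$ of a kept ball $B$ satisfies

$$
f_{i^*}^t\le5f_{i^*}^t\,y^t(B)\le5\sum_{i\in B}f_i^ty_i^t .
$$

Sum over the kept balls, which are disjoint.

(ii) The ball $B(j,r)$ shares a facility $i$ with a kept ball $B(k,\rho)$, possibly itself, such that $\rho\le r$. The facility $i^*$ opened in $B(k,\rho)$ satisfies $c_{i^*j}\le c_{i^*k}+c_{ik}+c_{ij}\le3r$. $\square$

**Lemma 4.2** *For every scenario $s$ and every $j\in D_s$, we have $d_j^s\le5L_j^s$.*

*Proof* Let $d:=d_j^s$ and $B:=\{i\in F:c_{ij}<d/3\}$. Then $y^t(B)<1/5$ for both $t\in\{0,s\}$. Otherwise $B$ would be a ball of radius $\max_{i\in B}c_{ij}<d/3$, and Lemma 4.1(ii) would give $j$ an option cheaper than $d$.

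The penalty and every facility outside $B$ cost $j$ at least $d/3$. Hence, by the constraints of (2.1),

$$
L_j^s\ \ge\ \frac d3\Bigl(z_j^s+\sum_{i\notin B}\bigl(x_{ij}^{0s}+x_{ij}^{ss}\bigr)\Bigr)
\ \ge\ \frac d3\bigl(1-y^0(B)-y^s(B)\bigr)\ \ge\ \frac d5 .\qquad\square
$$

**Theorem 4.1** *For every instance of the RSFLPP as defined in Sect. 2, Algorithm 3.1 returns a solution of cost at most $5C_{\rm LP}$. It is thus a 5-approximation algorithm, and in particular a 6-approximation algorithm.*

*Proof* By Lemmas 4.1(i) and 4.2, scenario $s$ costs

$$
\bar Q_s:=\sum_{i\in F_s}f_i^s+\sum_{j\in D_s}d_j^s\le5Q_s .
$$

So $\max\{\bar Q_s-\bar\beta,0\}\le5\max\{Q_s-\beta,0\}$. Also $\bar\beta=5\beta$, and Lemma 4.1(i) bounds the first-stage cost. Every term of the objective is therefore at most 5 times its LP value, and $C_{\rm LP}$ is at most the optimum. $\square$

This completes the proof of the approximation guarantee. Theorem 4.1 of [8] is worded for one particular algorithm, so we also check that statement. The check condenses the reasoning of [8] and is not needed for the theorem above.

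With its parameters $\eta=2/5$ and $\gamma=5/6$, the algorithm of [8] penalizes every pair $(j,s)$, $j\in D_s$, with $z_j^s>1/6$. For each other pair, $r_j^s$ is the least radius of a ball around $j$ that carries at least $1/3$ of the assignment $x_{ij}^{0s}+x_{ij}^{ss}$. For $t\in\{0,s\}$, put $N_j^{st}:=\{i\in B(j,r_j^s):x_{ij}^{ts}>0\}$. The following steps are repeated until no pair remains.

- Take a remaining pair $(j,s)$ of least radius. Choose $t\in\{0,s\}$ with $\sum_{i\in N_j^{st}}x_{ij}^{ts}\ge1/6$, preferring $t=0$.
- Open in stage $t$ a cheapest facility of $N_j^{st}$.
- Assign to this facility, and remove, every remaining pair $(j',s')$ with $t\in\{0,s'\}$ and $N_{j'}^{s't}\cap N_j^{st}\ne\emptyset$.

**Proposition 4.1** *With $\bar\beta:=6\beta$, this solution costs at most $6C_{\rm LP}$.*

*Proof* The sets chosen for stage $t$ are disjoint, and each has $y^t$-value at least $1/6$. The calculation of Lemma 4.1(i) thus applies with the factor 6.

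A penalized pair pays $p_j^s\le6p_j^sz_j^s\le6L_j^s$. Any other pair pays at most $3r_j^s$, by the triangle inequality as in Lemma 4.1(ii). At least $1-\frac16-\frac13=\frac12$ of its assignment goes to facilities at distance at least $r_j^s$, so $3r_j^s\le6L_j^s$. Now sum as in Theorem 4.1, with 6 in place of 5. $\square$

## 5 Discussion

The two constants come from the same count. If balls of opening $\theta$ are rounded, the opening cost grows by the factor $1/\theta$. In Lemma 4.2 a client gives up $\theta$ of its demand for each of the two stages, so its cost grows by $3/(1-2\theta)$. These factors meet at 5. The rejection threshold of [8] gives up a third $\theta$, and $1/\theta=3/(1-3\theta)$ leads to 6.

The rounding uses the LP solution only through its feasibility, and it bounds the first stage and every scenario separately. It therefore loses at most the factor 5 on any feasible fractional solution, for any objective that adds to the first-stage cost a monotone, positively homogeneous function of $(Q_1,\dots,Q_N)$. We have not tried to optimize the ratio, and our proof still requires solving an LP.

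## References

[1] Byrka, J., Ghodsi, M., Srinivasan, A.: LP-rounding algorithms for facility-location problems. arXiv:1007.3611 (2010)

[2] Byrka, J., Li, S., Rybicki, B.: Improved approximation algorithm for $k$-level UFL with penalties, a simplistic view on randomizing the scaling parameter. arXiv:1310.2386 (2013)

[3] Byrka, J., Srinivasan, A.: Approximation algorithms for stochastic and risk-averse optimization. SIAM J. Discrete Math. **32**, 44–63 (2018)

[4] Chan, T.-H.H., Dinitz, M., Gupta, A.: Spanners with slack. In: Proc. of ESA (2006)

[5] Charikar, M., Khuller, S., Mount, D.M., Narasimhan, G.: Algorithms for facility location problems with outliers. In: Proc. of SODA, pp. 642–651 (2001)

[6] Lin, J.-H., Vitter, J.S.: Approximation algorithms for geometric median problems. Inf. Process. Lett. **44**, 245–249 (1992)

[7] Ravi, R., Sinha, A.: Hedging uncertainty: approximation algorithms for stochastic optimization problems. Math. Program. **108**, 97–114 (2006)

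[8] Shao, J., Xu, D.: An approximation algorithm for the risk-adjusted two-stage stochastic facility location problem with penalties. J. Oper. Res. Soc. China **1** (2013)

[9] Shmoys, D.B., Swamy, C.: An approximation scheme for stochastic linear programming and its application to stochastic integer programs. J. ACM **53**, 978–1012 (2006)

[10] Shmoys, D.B., Tardos, É., Aardal, K.I.: Approximation algorithms for facility location problems. In: Proc. of STOC, pp. 265–274 (1997)

[11] So, A.M.-C., Zhang, J., Ye, Y.: Stochastic combinatorial optimization with controllable risk aversion level. Math. Oper. Res. **34**, 522–537 (2009)

[12] Swamy, C.: Algorithms for probabilistically-constrained models of risk-averse stochastic optimization with black-box distributions. arXiv:0805.0389 (2008)
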